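# How Dense Can a Locality-Sensitive Filter Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The CapNN classifier of da Cunha, Rivet, Serafim, Xu and Natale summarises each class by its frequencies in random spherical caps. Their analysis covers two extremes. Hemispheres can give identical expected filters to classes separated by a margin, while caps as small as the margin lead to correct classification. We determine what happens in between, for caps of one radius $r<\pi/2$ on $\mathbb S^{d-1}$ with $d\ge3$ fixed.

First, we prove a lower bound for all *monotone* filters given exact frequencies, a family that contains the cross-entropy filter and FlyBloomFilter. For every margin $\eta<\min(r,\pi/3)$, there is a task on which their error is bounded away from zero at every hash length. For small margins, the limiting error of CapNN can be arbitrarily close to chance or worse.

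Second, we show that the same frequencies suffice for a different readout at **every** radius below $\pi/2$. The readout classifies every task with margin $\eta$ up to error $\delta$. The hash length and precision it needs are quasi-polynomial in $1/(\eta\delta)$, and polynomial for almost every radius. This holds even at the dense set of radii where cap frequencies do not determine a distribution.

## 1 Introduction

Filter-based classifiers solve a federated learning problem in one round. The clients share a hash function and report how often each bit is active in each class. The aggregated frequencies form one *filter* per class, and a *readout* uses the filters to label new points. Ram and Sinha [2] built such a scheme on FlyHash. Da Cunha et al. [1] replaced the hash by indicators of random spherical caps and the readout by naive Bayes, obtaining CapNN.

The theoretical case for sparsity in [1] rests on two statements about classes separated by a margin $\eta$. With hemispheres, two such classes can have the same expected filter [1, Claim 4.2]. With caps of radius $\eta$, the cross-entropy filter succeeds [1, Lemma 4.7]. The second statement needs a hash density of order $\eta^{d-1}$, while the first rules out only density $1/2$. This leaves two questions:

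1. How large can the caps be before the existing readouts fail?
2. How large can they be before every readout fails?

There is reason to expect a complicated answer to the second question. By the "freak theorem" of Ungar [3] and Schneider [4], for a dense set of radii there are mutually singular distributions that agree on all caps of that radius. On the circle, even a margin does not help when the radius is a rational multiple of $\pi$.

**Our contributions.** For $d\ge3$, the two critical radii are $\eta$ and $\pi/2$.

- *The radius in [1, Lemma 4.7] cannot be increased* (Theorem 4.3). If $\eta<\min(r,\pi/3)$, a single task with margin $\eta$ defeats all monotone filters with exact frequencies, at all hash lengths. Changing the smoothing or the decay rate therefore cannot help.
- *The example in [1, Claim 4.2] extends to no smaller cap* (Theorem 4.10). For every $r\in(0,\pi/2)$, a nearest-neighbour-like readout has error at most $\delta$ on every task with margin $\eta$. It needs the frequencies only to accuracy $\tau_0=\exp(-O_{d,r}(\log^2\frac1{\eta\delta}))$, on $\tau_0^{-5}$ random caps.
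- *Some precision is unavoidable* (Claim 4.11). Accuracy $O(\eta^{d/2})$ is necessary at every radius, and at certain radii this order is sufficient for two classes and fixed $\delta$.

The second result cannot come from inverting the cap transform, which may have a kernel. We show instead that the degrees on which the transform nearly vanishes grow geometrically. This gives a lower bound on the transform of a signed measure that has a small hole inside a ball where it is nonnegative. The margin supplies the hole.

## 2 Related Work

**Filters.** FlyHash and FlyBloomFilter are due to Dasgupta et al. [5, 6]. Their use in federated classification is due to [2], and the cap version to [1], which is the closest work to ours. We know of no earlier guarantee for classification from approximate cap frequencies that covers every radius.

**Caps of one radius.** The radii at which the cap transform has a kernel correspond to roots of Gegenbauer polynomials [3, 4]. Rubin [7] studied the resulting small-denominator problem, including radii that are rational multiples of $\pi$. Han and Rahimi [8] proved that endpoint Sobolev bounds for the inverse fail at almost every radius.

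Polynomial lower bounds on all eigenvalues underlie the discrepancy estimates of Brandolini, Gariboldi and Gigante [9] for almost every radius, and those of Bilyk, Mastrianni and Steinerberger [10] for special radii. At such radii one can classify by deconvolution. Our main theorem needs no arithmetic or genericity assumption on the radius.

**Uniqueness from a hole.** Uniqueness theorems of John's type concern functions with zero means over balls of radius $r$ that vanish on a ball of that same radius; see [11]. On the whole sphere, we obtain a stable statement with an arbitrarily small hole. Our use of entire functions to isolate one term of a lacunary expansion follows the classical gap theorems [12].

**Common roots.** Mangoubi and Weller Kadets [13] approached common roots of Legendre polynomials through lattice points on curves, and Lemma 4.5 is in that spirit. Kadets and Mangoubi [14] show that a nonzero number is a root of only finitely many Legendre polynomials. A preprint of Deng [15] proves Stieltjes' conjecture that it is a root of at most one. These results concern exact roots. We need to control *near*-roots of Gegenbauer polynomials at an arbitrary real point, and we do not use them.

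## 3 The empty-ball classifier

Let $\mathbb S=\mathbb S^{d-1}$ carry its uniform probability measure. All distances and radii are geodesic. Those in [1] are chordal, which does not affect whether $r<\eta$. We write $B(x,s)$ for the open ball of radius $s$ around $x$, and $C(v)$ for the closed cap of radius $r$ centred at $v$.

### 3.1 Previous Methods

**CapHash\*.** Draw $v_1,\dots,v_m$ independently and uniformly from $\mathbb S$, and set $h_i(x)=\mathbf 1\{x\in C(v_i)\}$. This is the normalised hash analysed in [1]. The case $r=\pi/2$ is SimHash.

The *exact frequencies* of a distribution $\mu$ are
$$p(\mu)=\big(\mu(C(v_i))\big)_{i\le m}.$$
Let $\|q\|_m^2=\frac1m\sum_iq_i^2$. A vector $\hat p$ is *$\tau$-accurate* for $\mu$ if $\|\hat p-p(\mu)\|_m\le\tau$.

By Markov's inequality, the empirical frequencies of $n$ samples are $\tau$-accurate with probability at least $1-1/(4n\tau^2)$. The definition also allows for rounding and privacy noise. It does not let a readout exploit the fine structure of sampling fluctuations.

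**Monotone filters.** Given frequency vectors $p^{(0)},p^{(1)}$ for two classes, consider the score
$$\sum_{i=1}^m\Big[h_i(x)\,G\big(p_i^{(0)},p_i^{(1)}\big)+H\big(p_i^{(0)},p_i^{(1)}\big)\Big].\tag{1}$$
The prediction is class 1 if the score is positive and class 0 if it is negative. Ties are broken by a fair coin.

We call this a *monotone filter* if:

- $G$ and $H$ are bounded and measurable;
- both change sign when their arguments are exchanged;
- $G(p,q)\ge0$ whenever $q\ge p$.

It is *strictly monotone* if also $G(p,q)>0$ for $q>p$. In words, the labels are treated symmetrically, and activating a bit favours the class in which that bit is more frequent.

The cross-entropy filter with additive smoothing $\kappa>0$ has $G(p,q)=g(q)-g(p)$, where $g(p)=\log\frac{p+\kappa}{1-p+\kappa}$. With $n$ points per class, the rule of succession is $\kappa=1/n$. FlyBloomFilter with decay rate $\beta$ has $g(p)=-\beta^{np}$ and $H=0$.

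### 3.2 The empty-ball rule

A nearest-neighbour classifier would choose the class whose support is closest to $x$. A filter need not determine that distance, so we use the largest value consistent with it:
$$\widehat D(x;\hat p)=\sup\big\{\operatorname{dist}(x,\operatorname{supp}\mu'):\ \mu'\text{ a probability measure},\ \|p(\mu')-\hat p\|_m\le\tau\big\}.$$

> **Algorithm 1: The empty-ball rule**
>
> **Input:** filters $\hat p^{(\ell)}$, tolerance $\tau$, query $x$.
>
> 1. For each class $\ell$, compute $\widehat D(x;\hat p^{(\ell)})$. It is the supremum of those $t$ for which $\hat p^{(\ell)}$ is within $\tau$ of the convex hull of $\{h(y):\operatorname{dist}(x,y)\ge t\}$.
> 2. Return a class with the smallest value.

The clients send the same counts as in CapNN, and each class is still scored from its own filter alone. For each $t$, the test in step 1 is a convex quadratic program over the finitely many hash values. The rule is meant to show what the filters contain, and we make no claim of practical efficiency.

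## 4 Theoretical results

Unless stated otherwise, $d\ge3$ and $0<r<\pi/2$. The letters $c,C$ denote positive constants that depend only on $d$ and $r$ and may change between occurrences.

**Definition 4.1.** A *task with margin $\eta$* is a finite family of at least two Borel probability measures $\mu_\ell$ on $\mathbb S$ whose supports are pairwise at distance at least $\eta$.

For a finite signed measure $\sigma$, its *cap transform* is $T\sigma(v)=\sigma(C(v))$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb S)$.

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, with reproducing kernel $Z_k$. Put
$$\sigma_k(x)=\int Z_k(x,y)\,d\sigma(y),\qquad \omega_k=k+\frac{d-2}{2}.$$
By the Funk–Hecke formula, the degree-$k$ component of $T\sigma$ is $\lambda_k\sigma_k$. Here $\lambda_0$ is the area of a cap, and (see [4] or [10, Lemma 7])
$$\lambda_k=\lambda_k(r)=c_d\,(\sin r)^{d-1}\,\frac{C^{d/2}_{k-1}(\cos r)}{C^{d/2}_{k-1}(1)}\qquad(k\ge1),\tag{2}$$
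where $c_d>0$ and $C_j^a$ is the Gegenbauer polynomial.

### 4.1 Monotone filters need small caps

When $r<\eta$, the argument of [1] works as follows. A cap centred within $\min(r,\eta-r)$ of a point of one class contains that point and misses the other classes. With exact frequencies and vanishing smoothing, such a cap gives the other classes likelihood zero. The true class has positive likelihood almost surely. Hence the error tends to zero as $m\to\infty$.

We show that no monotone filter has this property once $r>\eta$. Fix a north pole $e$. Let $u(x)=x^\top e$, and let $x^*$ be the reflection of $x$ in the equator.

**Lemma 4.2.** *Let $\mu_1$ be the reflection of $\mu_0$, and suppose that $T\mu_1\ge T\mu_0$ on $\{u>0\}$. Fix $x$ with $u(x)>0$. For every $m$, every monotone filter with exact frequencies assigns $x$ to class 1 with probability at least $1/2$.*

*Suppose also that $T\mu_1>T\mu_0$ on $C(x)\setminus C(x^*)$. Then, for a fixed strictly monotone filter, the summands of (1) have positive mean, and this probability tends to 1 as $m\to\infty$.*

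*Proof.* Generate $v_i$ by drawing $w_i$ uniformly from $\{u>0\}$ and reflecting it with probability $1/2$. Condition on all the $w_i$.

Let $G_i\ge0$ and $H_i$ be the values of $G$ and $H$ at $(T\mu_0(w_i),T\mu_1(w_i))$. Let $a_i$ and $a_i^*$ be the indicators of $x\in C(w_i)$ and $x\in C(w_i^*)$. Since $x^\top w_i-x^\top w_i^*=2u(x)u(w_i)>0$, we have $a_i\ge a_i^*$.

Reflection exchanges the two frequencies. So the $i$-th summand is either $a_iG_i+H_i$ or $-a_i^*G_i-H_i$, that is,
$$\tfrac12(a_i-a_i^*)G_i\ \pm\ \big(\tfrac12(a_i+a_i^*)G_i+H_i\big),$$
with independent fair signs. The score is therefore a nonnegative constant plus a symmetric random variable. This proves the first assertion.

Under the additional hypotheses, $(a_i-a_i^*)G_i>0$ whenever $w_i\in C(x)\setminus C(x^*)$, which has positive probability. The law of large numbers completes the proof. □

**Theorem 4.3.** *Let $d\ge3$ and $0<r<\pi/2$. Errors below are averaged over the caps and the test point.*

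*(a) For every $\eta<\min(r,\pi/3)$, there are $\varepsilon>0$ and a two-class task with margin $\eta$ on which every monotone filter with exact frequencies has error at least $\varepsilon/2$ on each class, for every $m$.*

*(b) For every $\varepsilon\in(0,1/4)$, there is a two-class task with positive margin on which the same errors are at least $1/4-\varepsilon$. For any fixed strictly monotone filter, their lower limit as $m\to\infty$ is at least $1/2-\varepsilon$. The last bound also holds for CapNN with CapHash\* and empirical frequencies, when $m$ and both sample sizes tend to infinity at any rates.*

*Proof.* In both examples $\mu_1$ is the reflection of $\mu_0$, so it suffices to bound the error on class 0.

(a) Choose $t$ with $\eta<t<\min(r,\pi/3)$, and let $U$ be uniform on the points at distance $t$ from $e$. A cap centred at distance $\theta\in(0,\pi)$ from $e$ has $U$-mass
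$$\Lambda(\theta)=\Pr[\zeta\ge z(\theta)],\qquad z(\theta)=\frac{\cos r-\cos\theta\cos t}{\sin\theta\sin t},$$
where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. We have
$$z'(\theta)=\frac{\cos t-\cos r\cos\theta}{\sin^2\theta\,\sin t}>0,\qquad z(r)=\cot r\,\tan\frac t2\in(0,1).$$
Thus $\Lambda$ is nonincreasing, and $\Delta=\Lambda(r)-\Lambda(\pi-r)$ is positive. Set $\varepsilon=\Delta/3$ and
$$\mu_0=\varepsilon\delta_e+(1-\varepsilon)U^*,\qquad \mu_1=\varepsilon\delta_{-e}+(1-\varepsilon)U.$$
The supports are at distance $\min(t,\pi-2t)=t>\eta$. For $\theta<\pi/2$,
$$T\mu_1-T\mu_0=(1-\varepsilon)\big(\Lambda(\theta)-\Lambda(\pi-\theta)\big)-\varepsilon\mathbf 1\{\theta\le r\}.$$
This is nonnegative for $\theta>r$, and at least $(1-\varepsilon)\Delta-\varepsilon>0$ for $\theta\le r$. Apply Lemma 4.2 at $x=e$.

(b) We interleave thin stripes of the two classes and give class 1 a slight majority in the north. Let $\chi\ge0$ be smooth and 1-periodic, with mean 1 and support in $[1/8,3/8]+\mathbb Z$. Let $\mu_1$ have density proportional to
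$$f_N=(1+\varepsilon u)\,\chi(Nu),$$
and let $\mu_0$ be its reflection. The values of $u$ on the two supports differ by at least $1/(4N)$, so the margin is positive.

We use Fejér's form of the Riemann–Lebesgue lemma: as $N\to\infty$,
$$\int\psi(u)\big(\chi(\pm Nu)-1\big)\,du\to0,$$
uniformly for $\psi$ in any compact subset of $L^1(\mathbb R)$.

For $v$ at latitude $\vartheta$, put
$$E_N(\vartheta)=\int_{C(v)}\big(f_N(x)-f_N(x^*)\big)\,dx.$$
The image under $u$ of the measure $(1\pm\varepsilon u)\mathbf 1_{C(v)}\,dx$ has a density that depends continuously on $v$ in $L^1$. Hence, uniformly,
$$Tf_N\to\lambda_0+\varepsilon\lambda_1u,\qquad E_N(\vartheta)\to2\varepsilon\lambda_1\sin\vartheta.$$
By (2), $\lambda_1>0$.

The limit vanishes at the equator, so there we also control the derivative. Differentiating the moving cap gives, for any smooth function $f$ of $u$,
$$\frac{d}{d\vartheta}\int_{C(v)}f(u(x))\,dx=c\;\mathbb E\big[\zeta\, f(\cos r\sin\vartheta+\zeta\sin r\cos\vartheta)\big],$$
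with $\zeta$ as in (a). Since $d\ge3$, the variable $\zeta$ has an integrable density. For $|\vartheta|\le\pi/4$, the right side is therefore $\int\psi_\vartheta f$, with $\psi_\vartheta$ continuous in $L^1$. It follows that $E_N'\to2\varepsilon\lambda_1\cos\vartheta$ uniformly on this interval.

Since $E_N(0)=0$, for large $N$ we have $E_N>0$ on all of $(0,\pi/2]$. Also $\mu_0(u>0)\ge1/2-\varepsilon$ for large $N$. Fix such an $N$. Lemma 4.2 now gives both statements about exact frequencies.

For CapNN, take $N$ large enough that $T\mu_0$ and $T\mu_1$ take values in a compact subset of $(0,1)$. On this range the unsmoothed cross-entropy filter is bounded, continuous and strictly monotone. The empirical frequencies, and hence their smoothed versions, converge uniformly over all caps [16]. So, at each $x$ with $u(x)>0$, the CapNN score divided by $m$ converges in probability to the positive mean in Lemma 4.2. □

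### 4.2 The transform nearly vanishes on few degrees

We now turn to the second question.

**Definition 4.4.** A degree $k\ge1$ is *resonant* if $|\lambda_k|<k^{-d/2-3}$. Let $\mathcal R$ be the set of resonant degrees.

Every $Y\in\mathcal H_k$ satisfies $\|Y\|_\infty\le(\dim\mathcal H_k)^{1/2}\|Y\|$, and $\dim\mathcal H_k\le C(k+1)^{d-2}$. Hence
$$\|\sigma_k\|_\infty\le C(k+1)^{d+2}\,\|T\sigma\|\qquad(k\notin\mathcal R).\tag{3}$$

**Lemma 4.5.** *There is $q>1$ such that $\omega_{k'}\ge q\,\omega_k$ for all $k<k'$ in $\mathcal R$. Moreover, $\mathcal R$ is finite if $r/\pi$ is rational, and it is finite for almost every $r$.*

*Proof.* Write $a=d/2$, $j=k-1$, $\omega=\omega_k=j+a$ and $t_0=\pi/2-r$. By [17, §4.7], the function $y(t)=(\cos t)^aC_j^a(\sin t)/C_j^a(1)$ solves
$$y''+Q^2y=0,\qquad Q^2=\omega^2-\frac{a(a-1)}{\cos^2t}.$$
We recall the identities
$$C_j^a(1)=\frac{(2a)_j}{j!},\qquad |C_{2i}^a(0)|=\frac{(a)_i}{i!},\qquad (C_j^a)'=2a\,C_{j-1}^{a+1}.$$
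For even $j$ they give $y'(0)=0$ and $|y(0)|\asymp\omega^{-a}$. For odd $j$ they give $y(0)=0$ and $|y'(0)|\asymp\omega^{1-a}$.

Let $\omega$ be large, so that $Q\asymp\omega$ on $[0,t_0]$. Write $y=\alpha Q^{-1/2}\sin\varphi$ and $y'=\alpha Q^{1/2}\cos\varphi$, with $\alpha>0$. Then $\varphi(0)\in\frac\pi2\mathbb Z$, and
$$\varphi'=Q+\frac{Q'}{2Q}\sin2\varphi,\qquad(\log\alpha)'=-\frac{Q'}{2Q}\cos2\varphi.$$
Both $Q'/Q$ and its derivative are $O(\omega^{-2})$. In particular $\alpha(t_0)\asymp\alpha(0)$, and (2) yields
$$|\lambda_k|\asymp\omega^{-d/2}\,|\sin\varphi(t_0)|.$$

Since $\varphi'=\omega+O(\omega^{-1})$, we have $\sin2\varphi=-(\cos2\varphi)'/(2\omega)+O(\omega^{-2})$. Integration by parts shows that the second term of $\varphi'$ has integral $O(\omega^{-3})$. Expanding $Q$ then gives
$$\varphi(t_0)-\varphi(0)=\omega t_0-\frac\gamma\omega+O(\omega^{-3}),\qquad\gamma=\frac{a(a-1)}2\cot r.$$
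Here $\gamma>0$ because $d\ge3$ and $r<\pi/2$.

Consequently, each large resonant degree satisfies
$$\omega t_0-\frac\gamma\omega=\frac\pi2N+O(\omega^{-3})\quad\text{for some }N\in\mathbb Z.\tag{4}$$
Take two such degrees with $\omega<\omega'\le2\omega$, and eliminate $t_0$:
$$\gamma\Big(\frac{\omega'}\omega-\frac\omega{\omega'}\Big)=\frac\pi2\,(N'\omega-N\omega')+O(\omega^{-2}).$$
The main term on the right lies in $\frac\pi4\mathbb Z$, because $2\omega$ and $2\omega'$ are integers. The left side is at least $\gamma/\omega$, because $\omega'\ge\omega+1$. For large $\omega$ the main term is therefore positive, and so it is at least $\pi/4$.

The left side is also at most $2\gamma(\omega'/\omega-1)$. We conclude that $\omega'/\omega\ge1+\pi/(10\gamma)$. Decreasing $q$ to accommodate the finitely many small degrees proves the first assertion.

If $r/\pi$ is rational, then $\omega t_0-\pi N/2$ lies in a fixed discrete subgroup of $\mathbb R$. By (4) it equals $\gamma/\omega+O(\omega^{-3})$, which is impossible for large $\omega$.

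Finally, the estimates above are uniform for $r$ in a compact subinterval of $(0,\pi/2)$. There, for large $\omega$, the left side of (4) has derivative at least $\omega/2$ in $t_0$. So (4) holds on $O(\omega)$ intervals of length $O(\omega^{-4})$, and the Borel–Cantelli lemma applies. □

### 4.3 Measures with a hole

Inequality (3) says nothing about resonant components. The next lemma controls them at points near which $\sigma$ vanishes.

We use finite propagation speed in the following standard form (cf. [18]). Let $F$ be even, entire, of exponential type at most $t$, and rapidly decreasing on $\mathbb R$. Then
$$\sum_kF(\omega_k)Z_k(x,y)=0\qquad\text{whenever }\operatorname{dist}(x,y)>t.\tag{5}$$
Indeed, by the Paley–Wiener theorem, $F(\omega)$ is a superposition of the functions $\cos(\theta\omega)$ with $|\theta|\le t$. The $\omega_k^2$ are the eigenvalues of $-\Delta_{\mathbb S}+(d-2)^2/4$, whose wave equation propagates at unit speed.

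**Lemma 4.6.** *Let $K\ge2$, and let $\sigma$ be a finite signed measure that vanishes on $B(x,1/K)$. Then*
$$|\sigma_k(x)|\le e^{C\log^2K}\,\|T\sigma\|\qquad\text{whenever }\omega_k\le K.$$
*If $\mathcal R$ is finite, the factor can be replaced by $K^C$.*

*Proof.* By (3), we may assume $k\in\mathcal R$. Let
$$b(\xi)=\prod_{j\ge1}\frac{\sin\big(\xi/(4j^2)\big)}{\xi/(4j^2)}.$$
This is an even entire function of type $\pi^2/24<1/2$, and $b\ge1/2$ on $[-1,1]$. For real $\xi$, each factor with $8j^2\le|\xi|$ has modulus at most $1/2$. Hence $|b(\xi)|\le2^{1-\sqrt{|\xi|/8}}$.

Define
$$F(\omega)=\frac{b(\omega/K)}{b(\omega_k/K)}\prod_{l\in\mathcal R\setminus\{k\}}\frac{1-\omega^2/\omega_l^2}{1-\omega_k^2/\omega_l^2}.$$
If $l$ is $i$ places from $k$ in the ordered set $\mathcal R$, Lemma 4.5 gives $|1-\omega_k^2/\omega_l^2|\ge1-q^{-2i}$. So the product of the denominators has modulus at least $c$, independently of $k$. For complex $\omega$, the product of the numerators has modulus at most
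$$\prod_{i\ge0}\big(1+|\omega|^2q^{-2i}\big)\le e^{C\log^2(2+|\omega|)}.$$
Thus $F$ is even and entire, has type at most $1/(2K)$, and decreases rapidly on $\mathbb R$. It equals 1 at $\omega_k$ and vanishes at the other resonant frequencies.

By (5), the kernel $\sum_lF(\omega_l)Z_l(x,\cdot)$ is supported where $\sigma$ vanishes. Integrating it against $\sigma$ gives
$$\sigma_k(x)=-\sum_{l\notin\mathcal R}F(\omega_l)\,\sigma_l(x).$$
By (3),
$$|\sigma_k(x)|\le C\|T\sigma\|\sum_{l\ge0}(l+1)^{d+2}\,e^{C\log^2(2+\omega_l)}\,2^{-\sqrt{\omega_l/(8K)}}.$$
The terms with $\omega_l\le K^2$ sum to at most $e^{C\log^2K}$. For the others, $\sqrt{\omega_l/K}\ge\omega_l^{1/4}$, so they sum to at most $C$.

If $\mathcal R$ is finite, the product in $F$ is a polynomial of bounded degree, and the same split gives $K^C$. □

**Corollary 4.7.** *Let $d\ge3$ and $0<r<\pi/2$. A finite signed measure that vanishes on a nonempty open set and gives mass zero to every cap of radius $r$ is zero.*

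*Proof.* Take $K$ large in Lemma 4.6. Every $\sigma_k$ then vanishes on the open set, and hence everywhere by analyticity. □

In general, a harmonic that is tiny on the hole can be exponentially larger elsewhere. Positivity lets us avoid this loss, because it allows us to smooth $\sigma$ at the scale of the distance to be crossed.

**Lemma 4.8.** *Let $0<s\le1/2$, $0<w\le1$ and $5s\le D\le\pi$. Let $\sigma$ be a signed measure with $|\sigma|(\mathbb S)\le2$, and suppose that*

- *$\sigma$ is nonnegative on $B(x,D)$;*
- *$\sigma(B(x,s))\ge w$;*
- *$\sigma$ vanishes on $B(z,2s)$ for some $z\in B(x,D)$.*

*Then $\|T\sigma\|\ge\exp\big(-C\log^2\frac1{sw}\big)$. If $\mathcal R$ is finite, then $\|T\sigma\|\ge(sw)^C$.*

*Proof.* **Smoothing.** Put $L=\lceil\log_4(3/w)\rceil$ and $J=\lceil4\pi/D\rceil$, so that $J\le5\pi/D<16/D$. Let
$$P(\theta)=\Big(\frac{\sin(J\theta/2)}{J\sin(\theta/2)}\Big)^{2L},\qquad g(x')=\int P(\operatorname{dist}(x',y))\,d\sigma(y).$$
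The kernel $P$ is a polynomial in $\cos\theta$ of degree at most $JL$, with values in $[0,1]$. Hence $|g|\le2$, and $g=\sum_{k\le JL}P_k\sigma_k$ for some numbers $|P_k|\le1$.

For $\theta\le s$ we have $J\theta/2\le\pi/2$, so $P(\theta)\ge(2/\pi)^{2L}\ge4^{-L}$. For $D\le\theta\le\pi$ we have $P(\theta)\le(\pi/(J\theta))^{2L}\le16^{-L}$. The first two hypotheses give
$$g(x)\ge w\,4^{-L}-2\cdot16^{-L}\ge16^{-L}.\tag{6}$$

**The hole.** Set $K=JL+d+1/s\le CL/s$. Lemma 4.6 applies at every point of $B(z,s)$ and to every $k\le JL$. Therefore
$$|g|\le e^{C\log^2K}\,\|T\sigma\|\qquad\text{on }B(z,s).\tag{7}$$

**Extrapolation.** Restrict $g$ to a great circle through $z$ and $x$. Parametrise it by arc length, with $z$ at $0$ and $x$ at $\theta_0\in[0,D]$. The restriction is a trigonometric polynomial of degree at most $16L/D$. By Bernstein's inequality, its $N$-th derivative is bounded by $2(16L/D)^N$.

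Take $N=200L$, and interpolate the restriction by an algebraic polynomial at the nodes $is/N$ for $0\le i<N$. The interpolation error at $\theta_0$ is at most
$$\frac{2(16L/D)^ND^N}{N!}\le2\Big(\frac{16eL}{N}\Big)^N\le2\cdot4^{-N}\le\tfrac12\,16^{-L}.$$
The absolute values of the Lagrange basis polynomials at $\theta_0$ sum to at most
$$\sum_{i=0}^{N-1}\frac{(DN/s)^{N-1}}{i!\,(N-1-i)!}=\frac{(2DN/s)^{N-1}}{(N-1)!}\le\Big(\frac{2e\pi}s\Big)^N.$$
Combining these bounds with (6) and (7), we obtain
$$\tfrac12\,16^{-L}\le(2e\pi/s)^{200L}\,e^{C\log^2K}\,\|T\sigma\|.$$
Both $L$ and $\log K$ are at most $C\log\frac1{sw}$, which proves the first bound.

**Finite $\mathcal R$.** For $k\in\mathcal R$ with $k\le JL$, Lemma 4.6 gives $|\sigma_k|\le K^C\|T\sigma\|$ on $B(z,s)$. On the great circle, $\sigma_k$ is a trigonometric polynomial of degree at most $k\le\max\mathcal R$. Trigonometric interpolation at $2k+1$ equally spaced nodes in $[0,s)$ then gives
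$$|\sigma_k(x)|\le(C/s)^{2k}K^C\,\|T\sigma\|.$$
Using (3) for the other degrees, we get $g(x)\le K^C\|T\sigma\|$. The second bound follows from (6), since $16^{-L}\ge(w/12)^2$. □

### 4.4 Every cap smaller than a hemisphere suffices

**Lemma 4.9.** *Let $\delta\le1/2$, $\tau_0\le c\delta$ and $m\ge\tau_0^{-5}$. With probability at least $1-\delta$ over the caps, all probability measures $\mu,\mu'$ with $\|p(\mu)-p(\mu')\|_m\le2\tau_0$ satisfy $\|T(\mu-\mu')\|\le3\tau_0$.*

*Proof.* Let $I(x,y)$ be the area of $C(x)\cap C(y)$, and let $I_m(x,y)$ be the fraction of the centres $v_i$ in this set. Intersections of two caps have VC dimension $O(d)$. By the Vapnik–Chervonenkis inequality [16], with probability at least $1-\delta$,
$$\sup_{x,y}|I-I_m|\le C\sqrt{\log(m/\delta)/m}\le\tau_0^2.$$
For $\sigma=\mu-\mu'$, we have
$$\|T\sigma\|^2=\iint I\,d\sigma\,d\sigma,\qquad\|p(\mu)-p(\mu')\|_m^2=\iint I_m\,d\sigma\,d\sigma.$$
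These differ by at most $4\tau_0^2$, so $\|T\sigma\|^2\le8\tau_0^2$. □

**Theorem 4.10.** *For every $d\ge3$ and every $r\in(0,\pi/2)$, there is $A=A(d,r)$ with the following property. Let $\eta,\delta\in(0,1/2]$, and let*
$$\tau_0=\exp\Big(-A\log^2\frac1{\eta\delta}\Big),\qquad m\ge\tau_0^{-5}.$$
*With probability at least $1-\delta$ over the caps, the following holds simultaneously for all tasks with margin $\eta$, all $\tau\le\tau_0$, and all $\tau$-accurate filters: the empty-ball rule with tolerance $\tau$ misclassifies at most a $\delta$ fraction of each class.*

*If $r/\pi$ is rational, and also for almost every $r$, the same holds with $\tau_0=(\eta\delta)^A$.*

*Proof.* Assume the event of Lemma 4.9. Put $s=\eta/6$. Cover $\mathbb S$ by $M\le Cs^{-(d-1)}$ sets of diameter less than $s$, and put $w=\delta/M$.

Fix a class $\ell$. Call $x\in\operatorname{supp}\mu_\ell$ *heavy* if $\mu_\ell(B(x,s))\ge w$. A set of the cover that contains a non-heavy point of the support has mass less than $w$. So the non-heavy points have total mass at most $\delta$, and it suffices to show that every heavy point $x$ is classified correctly.

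Let $y$ be a point nearest to $x$ in the union of the other supports, and let $D=\operatorname{dist}(x,y)\ge6s$. Each true distribution is consistent with its own filter. Hence
$$\widehat D(x;\hat p^{(\ell')})\ge D\qquad\text{for all }\ell'\ne\ell.$$

We claim that $\widehat D(x;\hat p^{(\ell)})\le D-s$. Otherwise, some probability measure $\mu'$ consistent with $\hat p^{(\ell)}$ vanishes on $B(x,D-s)$. Let $\sigma=\mu_\ell-\mu'$. By Lemma 4.9, $\|T\sigma\|\le3\tau_0$.

The measure $\sigma$ is nonnegative on $B(x,D-s)$, and $\sigma(B(x,s))\ge w$. Let $z$ be the point at distance $3s$ from $y$ on a shortest geodesic from $y$ to $x$. Then
$$B(z,2s)\subseteq B(x,D-s)\cap B(y,\eta).$$
The measure $\mu'$ vanishes on the first ball on the right. By the margin, $\mu_\ell$ vanishes on the second. So $\sigma$ vanishes on $B(z,2s)$.

Lemma 4.8, applied with radius $D-s\ge5s$, gives $\|T\sigma\|\ge\exp(-C\log^2\frac1{sw})$. Since $sw\ge c\,\delta\eta^d$, this exceeds $3\tau_0$ when $A$ is large enough. This contradiction proves the claim, and so $x$ is assigned to class $\ell$.

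The polynomial version follows in the same way from the last assertions of Lemmas 4.5 and 4.8. □

### 4.5 Limits of Theorem 4.10

None of the three structural hypotheses can be dropped.

- **Radius.** For $r=\pi/2$, the theorem fails by [1, Claim 4.2].
- **Dimension.** Let $d=2$ and $r=\pi j/k$ for integers $j,k$. The uniform distribution on the vertices of a regular $k$-gon gives mass $j/k$ to almost every arc of radius $r$. Two interleaved $k$-gons have margin $\pi/k$ and, almost surely, equal exact frequencies.
- **Margin.** Suppose $\lambda_k=0$, and take a nonzero $Y\in\mathcal H_k$. The normalised positive and negative parts of $Y$ are mutually singular and have equal exact frequencies [3, 4].

The tolerance must also shrink at least polynomially with the margin. Part (a) below adapts the randomised constructions of discrepancy theory [19], and part (b) is ordinary deconvolution.

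**Claim 4.11.** *Let $\eta,\delta\in(0,1/2]$.*

*(a) Fix any list of caps and any readout, and let $\tau\ge C\eta^{d/2}$. For some two-class task with margin $\eta$ and some $\tau$-accurate filters, the readout has error at least $1/2$ on one class.*

*(b) Suppose that $|\lambda_k|\ge ck^{-d/2}$ for all $k\ge1$. Then some readout satisfies the conclusion of Theorem 4.10 for two-class tasks with $\tau_0=c\,\delta\eta^{d/2}$.*

The hypothesis of (b) holds for $d=3$ and $r\in\{\pi/4,\pi/3\}$, by [10, Example 3].

*Proof.* (a) Choose $N\ge c\eta^{-(d-1)}$ points at mutual distance at least $3\eta$, and pair each with a point at distance $\eta$ from it. Rotate the configuration uniformly at random. Split each pair between the two classes by an independent fair coin, and let $\mu_0,\mu_1$ be uniform on their points.

A fixed cap separates a given pair with probability at most $C\eta$. Hence
$$\mathbb E\,\|p(\mu_0)-p(\mu_1)\|_m^2\le C\eta/N\le C\eta^d.$$
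For some outcome, a single vector is therefore $\tau$-accurate for both classes. The readout then receives the same input for this task and for the task with the labels exchanged.

(b) Let $s=\eta/6$, and let $T_s$ be the cap transform of radius $s$. By (2) and the uniform bound $|C_j^a(\cos s)|\le C\,C_j^a(1)\,((j+1)s)^{-a}$ [17, Theorem 7.32.2], we have $|\lambda_k(s)|\le Cs^{d-1}(ks)^{-d/2}$ for $k\ge1$.

Choose any $\mu_\ell'$ consistent with $\hat p^{(\ell)}$, and put $e_\ell=T_s(\mu_\ell-\mu'_\ell)$. On the event of Lemma 4.9, comparing eigenvalues gives $\|e_\ell\|\le Cs^{d/2-1}\tau_0$.

Take a maximal $s$-separated set $\{x_j\}$, and partition $\mathbb S$ into cells $Q_j\subseteq B(x_j,s)$. Label $Q_j$ by a class that maximises $\int_{B(x_j,2s)}T_s\mu_\ell'$.

If $\mu_\ell(Q_j)>0$, then $\int_{B(x_j,2s)}T_s\mu_\ell\ge cs^{d-1}\mu_\ell(Q_j)$, while the same integral for the other class is zero. A wrong label therefore implies
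$$cs^{d-1}\mu_\ell(Q_j)\le\int_{B(x_j,2s)}\big(|e_0|+|e_1|\big).$$
These balls have bounded overlap. Summing over $j$ bounds the error by $C\tau_0s^{-d/2}\le\delta$. □

## 5 Conclusions

In fixed dimension $d\ge3$, the two results of [1] on cap size are each extremal. Monotone filters cannot handle all tasks with margin $\eta<\pi/3$ once the cap radius exceeds $\eta$. Yet sufficiently accurate frequencies support classification at every radius below $\pi/2$. In this setting, small caps are needed because of the form of the readout, and larger caps still retain the information needed to classify.

We have not tracked the dependence of the constants on $d$ and $r$, so the results do not suggest that dense hashes are competitive in high dimension. We also leave open whether polynomial precision suffices at every radius. Our proof would give this if, for each $r\in(0,\pi/2)$, there were an exponent $A$ such that $|\lambda_k(r)|<k^{-A}$ for only finitely many $k$.

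## References

[1] A. C. W. da Cunha, D. Rivet, P. B. Serafim, C. Xu and E. Natale. "Supervised Classification in Federated Learning via Locality-Sensitive Filters".

[2] P. Ram and K. Sinha. "Federated Nearest Neighbor Classification with a Colony of Fruit-Flies". In: *AAAI* (2022), pp. 8036–8044.

[3] P. Ungar. "Freak Theorem about Functions on a Sphere". In: *J. London Math. Soc.* 29 (1954), pp. 100–103.

[4] R. Schneider. "Über eine Integralgleichung in der Theorie der konvexen Körper". In: *Math. Nachr.* 44 (1970), pp. 55–75.

[5] S. Dasgupta, C. F. Stevens and S. Navlakha. "A neural algorithm for a fundamental computing problem". In: *Science* 358 (2017), pp. 793–796.

[6] S. Dasgupta, T. C. Sheehan, C. F. Stevens and S. Navlakha. "A neural data structure for novelty detection". In: *PNAS* 115 (2018), pp. 13093–13098.

[7] B. Rubin. "Generalized Minkowski–Funk transforms and small denominators on the sphere". In: *Fract. Calc. Appl. Anal.* 3 (2000).

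[8] R. Han and Y. Rahimi. "On the small denominator problem for generalized Minkowski–Funk transforms". arXiv:2601.09547.

[9] L. Brandolini, B. Gariboldi and G. Gigante. "Irregularities of distribution on two-point homogeneous spaces". arXiv:2207.10695.

[10] D. Bilyk, M. Mastrianni and S. Steinerberger. "Single radius spherical cap discrepancy via gegenbadly approximable numbers". arXiv:2308.00694.

[11] V. V. Volchkov. *Integral Geometry and Convolution Equations*. Kluwer, 2003.

[12] N. Levinson. *Gap and Density Theorems*. American Mathematical Society, 1940.

[13] D. Mangoubi and A. Weller Kadets. "On common roots of Legendre polynomials". Preprint.

[14] B. Kadets and D. Mangoubi. "Root sharing and 2-adic interpolation for Legendre polynomials". arXiv:2611.09312.

[15] Z. Deng. "A Proof of the Common Root Conjecture for Legendre Polynomials". arXiv:2609.22330.

[16] V. N. Vapnik and A. Ya. Chervonenkis. "On the uniform convergence of relative frequencies of events to their probabilities". In: *Theory Probab. Appl.* 16 (1971), pp. 264–280.

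[17] G. Szegő. *Orthogonal Polynomials*. 4th ed. American Mathematical Society, 1975.

[18] J. Cheeger, M. Gromov and M. Taylor. "Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds". In: *J. Differential Geom.* 17 (1982), pp. 15–53.

[19] J. Beck and W. W. L. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
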